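# Sign-constrained precision matrix estimation from dependent observations: a threshold at $p=2n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski and Hein showed that two i.i.d. observations suffice for the Gaussian maximum likelihood estimator of a $p\times p$ precision matrix to exist, for any $p$, when that matrix is constrained to be an $M$-matrix. We determine how much of this survives when the $n$ observations have an unknown attractive dependence of their own. The data are then one centred $n\times p$ matrix whose precision matrix is a Kronecker product of two $M$-matrices. Let $5\le n\le p$.

If $p>2n$, the likelihood is unbounded for every dataset. If $n<p<2n$, then for almost every dataset a maximizer exists precisely when no observation dominates another after non-negative rescaling. If $n\le p<2n$ and both true factors have spectra bounded away from zero and infinity, then with high probability maximizers exist and are consistent in the normalized Fisher–Rao distance. For a truncated form of the squared distance they attain the optimal rate $\sqrt{\log n/n}$, without sparsity or regularization. The limit points of alternating minimization started at the identity obey the same bounds.

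## 1. Introduction

A Gaussian random vector is called attractive if its precision matrix belongs to
$$\mathcal M^p=\{\Omega\in\mathbb R^{p\times p}:\ \Omega=\Omega^\top\succ0,\ \ \omega_{jk}\le0\ \text{ for } j\ne k\}.$$
Slawski and Hein [14, Theorem 1] proved that $-\log\det\Omega+\operatorname{tr}(\Omega S)$ has a unique minimizer on $\mathcal M^p$ if the sample covariance matrix $S$ has a positive diagonal and no two variables have sample correlation one. For continuous data with known mean, $n=2$ observations are therefore enough. Lauritzen, Uhler and Zwiernik [12] gave another proof. Soloff, Guntuboyina and Jordan [15] showed that the estimator converges at the rate $\sqrt{\log p/n}$ in symmetrized Stein loss when the correlations are bounded away from one.

These results concern i.i.d. observations. In the taxonomy examples of [14], however, the observations are biological properties or answers to questions, and these are related to one another just as the variables are. The usual model for such data is the matrix normal distribution, with one covariance factor for the rows and one for the columns. A factored covariance also appears in the landmark example of [14], where it is fitted by least squares. We ask whether sign constraints can still replace regularization when both factors are estimated from a single data matrix.

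Without constraints, existence of the matrix normal estimator is understood through work of Drton, Kuriki and Hoff [8], Améndola et al. [2] and Derksen and Makam [7]. For one matrix, the likelihood is unbounded unless $n=p$, and for $n=p$ it does not determine the covariance. Estimators based on one matrix have accordingly used penalties [1, 17]. Error bounds for the unpenalized estimator [10] require replicates. Shi and Mishne [13] impose Laplacian constraints on a Kronecker *sum*, which leads to a convex problem. The Kronecker product gives a non-convex problem, and the sign constraints remove the linear invariance used in [2, 7, 8].

We find that the required number of observations rises from $2$ to $p/2$. A short construction makes the likelihood unbounded whenever $n<p/2$. Most of our work goes into showing that this bound is exact. For well-conditioned models and large $n$, the estimator exists and is accurate with high probability throughout the range $n\le p\le2n-1$. This happens although the model has more parameters than the data matrix has entries.

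**Outline.** Section 2 treats existence. Section 3 gives upper and lower bounds on the estimation error. Section 4 concerns computation, and Section 5 is a summary. Proofs are in the appendix.

**Notation.** The closure of $\mathcal M^p$ is $\overline{\mathcal M^p}$. We use $\le$ for entrywise inequalities and $\preceq$ for the semidefinite order. The diagonal part of $A$ is $D(A)$, and $\|A\|$ and $\|A\|_F$ are its spectral and Frobenius norms. The positive and negative parts of a vector are $y_+$ and $y_-$. The orthogonal projector onto a subspace $U$ is $P_U$. A vector is *elementary* if it equals $ae_j-be_k$ with $j\ne k$ and $a,b\ge0$. Throughout,
$$\delta=\sqrt{\log n/n},\qquad h(x)=x-1-\log x .$$

## 2. Separable attractive models and existence of the estimator

### 2.1. Problem formulation

Let $X\in\mathbb R^{n\times p}$, with rows $x_1,\dots,x_n$, be Gaussian with mean zero and
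$$\operatorname{Cov}(x_{ij},x_{kl})=\phi^*_{ik}\sigma^*_{jl},\qquad \Psi_*=\Phi_*^{-1}\in\mathcal M^n,\quad \Omega_*=\Sigma_*^{-1}\in\mathcal M^p. \tag{1}$$
Put $T(\Psi,\Omega)=\operatorname{tr}(\Psi X\Omega X^\top)$. Maximum likelihood estimation is the problem
$$\min_{\Psi\in\mathcal M^n,\ \Omega\in\mathcal M^p} f(\Psi,\Omega),\qquad f(\Psi,\Omega)=-p\log\det\Psi-n\log\det\Omega+T(\Psi,\Omega). \tag{2}$$
Fixing $\Psi=I$ gives the problem of [14]. The objective is unchanged by the rescaling $(\Psi,\Omega)\mapsto(\Psi/\gamma,\gamma\Omega)$. Transposing $X$ exchanges the two factors, so we may assume $n\le p$.

We say that $X$ has a *dominated row* if
$$a\,x_i\ge b\,x_k\quad\text{for some } i\ne k\text{ and some } a,b\ge0\text{, not both zero.}$$
Equivalently, $X^\top w\ge0$ for some non-zero elementary $w$. This can be checked in $O(n^2p)$ operations.

**Theorem 1.** *Let $5\le n\le p$. Below, "almost every" refers to Lebesgue measure.*

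1. *If $p>2n$, then $f$ is unbounded from below for every $X$.*
2. *If $n<p<2n$ and $X$ has a dominated row, then $f$ is unbounded from below. For almost every other $X$, problem (2) has a minimizer.*
3. *If $p=n$, then (2) has a minimizer for almost every $X$ such that neither $X$ nor $X^\top$ has a dominated row.*
4. *If $p=2n$, then for almost every $X$, the function $f$ is bounded from below if and only if $X$ has no dominated row.*

The obstruction in [14] is an equation between two variables, and it has probability zero. The obstruction in part 2 is an inequality between two observations. It has positive probability under (1), so existence in this range can hold with high probability but never almost surely.

### 2.2. The lower bound and a general criterion

The example behind part 1 is explicit. Let $\Pi$ be the projector onto the span of $(x_1)_+$ and $(x_1)_-$. These vectors are non-negative and have disjoint supports, so $\Pi\ge0$. For $t\ge1$, the matrices
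$$\Psi_t=\operatorname{diag}(t,1,\dots,1),\qquad \Omega_t=I-(1-1/t)\Pi$$
are thus feasible. As $\Omega_tx_1=x_1/t$ and $\Omega_t\preceq I$,
$$f(\Psi_t,\Omega_t)\le\|X\|_F^2-(p-2n)\log t .$$
An unconstrained precision matrix needs one small eigenvalue to annihilate $x_1$. An $M$-matrix needs two when $x_1$ has entries of both signs, and this is the source of the constant $2$.

To exclude other ways of escaping to infinity, we describe all of them. Call a subspace *admissible* if it is spanned by elementary vectors. A *null pair* consists of non-zero admissible subspaces $U\subseteq\mathbb R^n$ and $V\subseteq\mathbb R^p$ with $P_UXP_V=0$. Define
$$\alpha(X)=\max\Big\{\frac{\dim U}{n}+\frac{\dim V}{p}:\ (U,V)\text{ is a null pair}\Big\},$$
with $\alpha(X)=0$ if there is none.

**Theorem 2.** *Let $n,p\ge2$ and let $X$ be arbitrary. Then $f$ is bounded from below if and only if $\alpha(X)\le1$. If $\alpha(X)<1$, then the sublevel sets of $f$ in $\{(\Psi,\Omega)\in\mathcal M^n\times\mathcal M^p:\|\Psi\|=1\}$ are compact, and (2) has a minimizer.*

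With arbitrary subspaces in place of admissible ones, this is the known criterion for the unconstrained model [8, Theorems 3.1 and 3.3]; see also [2]. Our proof follows the same plan of separating eigenvalues by their order of magnitude. The additional point is that sequences of $M$-matrices produce only admissible subspaces. Such a subspace of dimension $u$ depends on at most $u$ real parameters, which leaves very few null pairs for generic $X$.

### 2.3. Restrictions and examples

**Strong correlation.** A common factor in the variables can create dominated rows, even when the observations are in fact independent.

**Proposition 1.** *In (1), let $\Phi_*=I$ and $\Sigma_*=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in[0,1)$. Let $n\to\infty$ with $n<p<2n$. The probability that (2) has a minimizer tends to one if $\rho<1/3$ and to zero if $\rho>1/3$.*

The setting called "dense" in [14] has $\rho=0.7$ and lies on the negative side. In particular, some assumption on the true factors is needed in Section 3.

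**Dropping one of the constraints.** Let $n<p$. If $\Omega$ is unconstrained, it can grow along the kernel of $X$, and $f$ is unbounded from below.

Suppose instead that $\Psi$ is unconstrained and that $y=X^\top w$ is non-negative and non-zero for some unit vector $w$. Then $\Psi=I+(t-1)ww^\top$ and $\Omega=I-(1-1/t)yy^\top/\|y\|^2$ give $f\le\|X\|_F^2-(p-n)\log t$. For i.i.d. standard Gaussian entries, such a $w$ exists with probability $2^{1-p}\sum_{k<n}\binom{p-1}{k}$ by Wendel's formula [16]. This tends to one if $p/n$ stays below a constant smaller than $2$. Both sign constraints are thus needed in that range.

**The taxonomy data.** The concepts dataset of [14] has $n=218$ and $p=1000$, so (2) has no solution, whatever the entries. The mammals dataset has format $85\times50$. Its transpose falls in the range of part 2 of Theorem 1, where the answer depends on the entries.

## 3. Estimation error

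For positive definite $m\times m$ matrices $A$ and $B$, let $\theta_1,\dots,\theta_m$ be the eigenvalues of $AB^{-1}$, and put
$$d(A,B)=\frac1m\sum_{j=1}^m\log^2\theta_j,\qquad \bar d(A,B)=\frac1m\sum_{j=1}^m\min\{1,\log^2\theta_j\}.$$
Up to normalization, $d$ is the squared Fisher–Rao distance, which is used for the matrix normal model in [10]. Near $A=B$, both quantities agree to second order with a multiple of the Stein loss. They give less weight than that loss to extreme eigenvalues.

**Theorem 3.** *For every $\kappa\ge1$ there are $C$ and $n_0$ with the following property. Let $n_0\le n\le p<2n$, and let the eigenvalues of $\Psi_*$ and $\Omega_*$ in (1) lie in $[1/\kappa,\kappa]$. With probability at least $1-1/n$, problem (2) has a minimizer, and every minimizer $(\widehat\Psi,\widehat\Omega)$ can be rescaled so that*
$$\bar d(\widehat\Psi,\Psi_*)+\bar d(\widehat\Omega,\Omega_*)\le C\delta,\qquad d(\widehat\Psi,\Psi_*)+d(\widehat\Omega,\Omega_*)\le C\delta\log n. \tag{3}$$

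Logarithms of eigenvalues add under Kronecker products. The bounds therefore hold, with $2C$ in place of $C$, for $\widehat\Omega\otimes\widehat\Psi$, which does not depend on the rescaling.

Theorem 3 is uniform up to $p=2n-1$. With two more variables, Theorem 1 says that there is no maximum likelihood estimator at all. Moreover, the first rate in (3) could not be improved even if the observations were known to be i.i.d.

**Proposition 2.** *For every $\kappa>1$ there are $c>0$ and $n_0$ with the following property. Let $n_0\le n\le p\le2n$ and $\Psi_*=I$. For every positive definite estimator $\widetilde\Omega$ there is an $\Omega_*\in\mathcal M^p$, with eigenvalues in $[1/\kappa,\kappa]$, such that*
$$\mathbf P\Big(\inf_{\gamma>0}\bar d(\gamma\widetilde\Omega,\Omega_*)\ge c\delta\Big)\ge\frac12 .$$

This is a counterpart of [15, Theorem 2], which gives the same order in symmetrized Stein loss when $p$ grows at least like $n^\beta$ with $\beta>1$.

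## 4. Computational approach

Problem (2) is not convex, but with either factor fixed it is the convex problem of [14]. This suggests the alternating scheme of Dutilleul [9], with sign constraints added:
$$\Psi^0=I,\qquad \Omega^k=\operatorname*{argmin}_{\Omega\in\mathcal M^p}f(\Psi^{k-1},\Omega),\qquad \Psi^k=\operatorname*{argmin}_{\Psi\in\mathcal M^n}f(\Psi,\Omega^k). \tag{4}$$
The two half-steps use $S=X^\top\Psi^{k-1}X/n$ and $S=X\Omega^kX^\top/p$ as input. We do not show that (4) finds a global minimizer, but the error bounds do not require one.

**Theorem 4.** *Under the assumptions of Theorem 3, the following holds with probability at least $1-1/n$. The iterates (4) are well defined. After rescaling to $\|\Psi^k\|=1$, the pairs $(\Psi^k,\Omega^k)$ remain in a compact subset of $\mathcal M^n\times\mathcal M^p$. Each of their limit points can be rescaled to satisfy (3).*

## 5. Summary

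The dimension-free existence theorem of [14] does not extend to observations with unknown attractive dependence. For well-conditioned factors, the transition occurs at aspect ratio two. Below that ratio, the sign constraints alone yield a consistent estimator from one data matrix. Above it, the likelihood is always unbounded.

The negative result concerns global maximization of the likelihood and does not exclude other estimators. We have not addressed uniqueness, nor decided whether the infimum is attained when $p=2n$.

## Appendix A. Proof of Theorem 2

The form $T$ is bilinear. On positive semidefinite matrices it is non-negative, increasing in each argument, and satisfies $T(A,B)\le\|X\|^2\|A\|\operatorname{tr}B$, as well as the same bound with $A$ and $B$ exchanged on the right.

The next lemma collects classical facts. Part (a) is the factor-width-two decomposition [6], and part (c) is a finite-dimensional form of the contraction principle of Beurling and Deny [4].

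**Lemma A.1.** *Let $m\ge2$ and $A\in\overline{\mathcal M^m}$.*

*(a) $A$ is a sum of at most $m^2$ matrices $zz^\top$ with $z$ elementary, and $A\preceq2D(A)$.*

*(b) For $t>0$, the matrix $R_t(A)=A(A+tI)^{-1}$ lies in $\overline{\mathcal M^m}$. It satisfies $R_t(A)\preceq I$ and $tR_t(A)\preceq A$.*

*(c) Let $g:\mathbb R^q\to\mathbb R$ be $1$-Lipschitz and positively homogeneous. For $Y\in\mathbb R^{m\times q}$ with rows $y_i$, put $g(Y)=(g(y_i))_{i\le m}$. Then $g(Y)^\top A\,g(Y)\le\operatorname{tr}(Y^\top AY)$.*

*Proof.* Matrices in $\mathcal M^m$ have non-negative inverses [3]. If $A\succ0$, then $v=A^{-1}\mathbf 1>0$, and comparison of entries gives
$$A=\sum_{j<k}|a_{jk}|v_jv_k\Big(\frac{e_j}{v_j}-\frac{e_k}{v_k}\Big)\Big(\frac{e_j}{v_j}-\frac{e_k}{v_k}\Big)^{\!\top}+\sum_j\frac{e_je_j^\top}{v_j}.$$
The singular case follows by taking a limit along a subsequence. Each term satisfies $zz^\top\preceq2D(zz^\top)$, which proves (a).

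For (b), write $R_t(A)=I-t(A+tI)^{-1}$. For (c), let $z=ae_i-be_k$ be elementary. Then
$$|z^\top g(Y)|=|g(ay_i)-g(by_k)|\le\|Y^\top z\|,$$
and we sum the squares using (a). ∎

By (a), the range of any matrix in $\overline{\mathcal M^m}$ is admissible. Conversely, an admissible $U$ is the range of some $A=\sum zz^\top$ with elementary $z$, so $P_U=\lim_{t\to0}R_t(A)\in\overline{\mathcal M^m}$. Applying (c) to $P_U$ shows that
$$y\in U^\perp\ \Longrightarrow\ y_+,\,y_-\in U^\perp. \tag{5}$$

We denote the eigenvalues of $\Psi$ by $\lambda_1\ge\dots\ge\lambda_n$ and those of $\Omega$ by $\mu_1\ge\dots\ge\mu_p$. Then
$$\frac{\log\det\Psi}{n}+\frac{\log\det\Omega}{p}=\int_0^1\ell(s)\,ds,\qquad \ell(s)=\log\big(\lambda_{\lceil ns\rceil}\,\mu_{\lceil p(1-s)\rceil}\big). \tag{6}$$
Call $(i,j)$ *matched* if it equals $(\lceil ns\rceil,\lceil p(1-s)\rceil)$ on an interval of positive length. Every matched pair satisfies $i/n+j/p>1$.

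**Proof of Theorem 2.** Let $(U,V)$ be a null pair attaining $\alpha(X)>1$. For $t\ge1$, the matrices $\Psi=I+(t-1)P_U$ and $\Omega=I/t+(1-1/t)P_V$ are feasible. Since $P_UXP_V=0$, we have $T(\Psi,\Omega)\le\|X\|_F^2$. Hence
$$f(\Psi,\Omega)\le\|X\|_F^2-np\,(\alpha(X)-1)\log t\longrightarrow-\infty .$$

Now let $\alpha(X)\le1$, so that $X\ne0$. Consider any sequence with $\|\Psi\|=1$ on which $f$ is bounded from above. It suffices to find a subsequence on which $f$ is bounded from below and which, if $\alpha(X)<1$, converges in $\mathcal M^n\times\mathcal M^p$. When $T(\Psi,\Omega)=np$, we have $f(\Psi,\tau\Omega)=f(\Psi,\Omega)+np\,h(\tau)$. The function $h$ is non-negative and has compact sublevel sets in $(0,\infty)$. We may therefore assume $T=np$ along the sequence.

Pass to a subsequence on which orthonormal eigenvectors of $\Psi$ and $\Omega$ converge, with limits $u_i$ and $v_j$, and all ratios of consecutive eigenvalues converge in $[1,\infty]$. Call $i$ a *gap* if $i=n$ or $\lambda_i/\lambda_{i+1}\to\infty$. At a gap, $U_i=\operatorname{span}(u_1,\dots,u_i)$ is admissible. Indeed, for $i<n$ its projector is the limit of $R_t(\Psi)$ with $t=\sqrt{\lambda_i\lambda_{i+1}}$. Define gaps and subspaces $V_j$ for $\Omega$ in the same way.

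Suppose that $i/n+j/p>\alpha(X)$, and let $i'\ge i$ and $j'\ge j$ be the first gaps. Then $(U_{i'},V_{j'})$ is not a null pair, so $u_k^\top Xv_l\ne0$ for some $k\le i'$ and $l\le j'$. Expanding $T=np$ in the eigenvectors shows that $\lambda_k\mu_l=O(1)$. As $\lambda_i/\lambda_{i'}$ and $\mu_j/\mu_{j'}$ are bounded, we obtain
$$\lambda_i\mu_j=O(1)\qquad\text{whenever}\quad i/n+j/p>\alpha(X). \tag{7}$$
This covers all matched pairs. By (6), $f=np(1-\int\ell)$ is bounded from below. Since $f$ is also bounded from above, $|\log(\lambda_i\mu_j)|=O(1)$ for every matched pair.

Finally, let $\alpha(X)<1$. For $i<n$, put $j=\lceil p(1-i/n)\rceil$. The pair $(i+1,j)$ is matched, and (7) applies to $(i,j)$. Hence $\lambda_i/\lambda_{i+1}=O(1)$. As $\lambda_1=1$, all $\lambda_i$ stay in a compact subset of $(0,\infty)$. So do all $\mu_j$, because each $j$ belongs to a matched pair. A further subsequence converges. ∎

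## Appendix B. Proof of Theorem 1

Let $w\ne0$ be elementary and $y=X^\top w$. The projector onto $V=\{y_+,y_-\}^\perp$ has non-positive off-diagonal entries, so $(\operatorname{span}w,V)$ is a null pair. Consequently $\alpha(X)\ge1+1/n-2/p$ for every $X$, and $\alpha(X)\ge1+1/n-1/p$ if $X$ has a dominated row. By Theorem 2, this proves all the assertions of unboundedness.

For the converse, fix dimensions $u,v$ with $uv>u+v$. The subspaces in a null pair of these dimensions have bases $w_1,\dots,w_u$ and $z_1,\dots,z_v$ of vectors of the form $\cos\vartheta\,e_j-\sin\vartheta\,e_k$. Fix one of the finitely many choices of indices. Let $\Theta\subseteq\mathbb R^{u+v}$ be the open set of angles for which both families are linearly independent.

On $\Theta$, the $uv$ equations $w_k^\top Xz_l=0$ are independent linear conditions on $X$. They define a smooth submanifold of $\Theta\times\mathbb R^{n\times p}$ of dimension $np+u+v-uv<np$. Its projection to $\mathbb R^{n\times p}$ has measure zero.

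Thus, for almost every $X$, all null pairs satisfy $(u-1)(v-1)\le1$, and any two columns are linearly independent. Suppose that such an $X$ has no dominated row. There are three cases.

*Case $u=v=2$.* Here $u/n+v/p\le4/5$.

*Case $u=1$.* Then $U$ is spanned by an elementary $w$, and $y=X^\top w\in V^\perp$. Since $-w$ is elementary too, both $y_+$ and $y_-$ are non-zero. By (5), $v\le p-2$. Hence $u/n+v/p\le1+1/n-2/p$.

*Case $v=1$.* Then $V$ is spanned by an elementary $z$, and $0\ne Xz\in U^\perp$. Hence $u/n+v/p\le1-1/n+1/p$. If $X^\top$ has no dominated row, (5) improves this to $1-2/n+1/p$.

We conclude that $\alpha(X)<1$ in parts 2 and 3, and $\alpha(X)\le1$ in part 4. Theorem 2 completes the proof. ∎

## Appendix C. Proof of Proposition 1

By Theorem 1, we need only decide whether there is a dominated row. Write $X=\sqrt\rho\,g\mathbf 1^\top+\sqrt{1-\rho}\,G$, where $g\in\mathbb R^n$ and $G\in\mathbb R^{n\times p}$ have independent standard Gaussian entries. Then
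$$(X^\top w)_j=\sqrt\rho\,g^\top w+\sqrt{1-\rho}\,(G^\top w)_j .$$

Let $\rho>1/3$. Take $w=(e_i-e_k)/\sqrt2$, where $g_i$ and $g_k$ are the largest and smallest entries of $g$. Then $g^\top w=(2+o_{\mathbf P}(1))\sqrt{\log n}$. As $w$ is independent of $G$, we have $\min_j(G^\top w)_j=-(1+o_{\mathbf P}(1))\sqrt{2\log n}$. Since $4\rho>2(1-\rho)$, it follows that $X^\top w\ge0$ with probability tending to one.

Let $\rho<1/3$, and choose $\gamma<1$ with $2\sqrt\rho<\gamma\sqrt{2(1-\rho)}$. Uniformly over elementary unit vectors,
$$g^\top w\le\sqrt2\,\|g\|_\infty=(2+o_{\mathbf P}(1))\sqrt{\log n}.$$
For a fixed unit vector $w$,
$$\mathbf P\Big(\min_j(G^\top w)_j>-\gamma\sqrt{2\log n}\Big)\le\exp\big(-n^{1-\gamma^2-o(1)}\big).$$
Take a union bound over all supports of size two and a grid of angles of mesh $1/n$, which gives $O(n^3)$ vectors. The largest entry of $G$ in absolute value is $O_{\mathbf P}(\sqrt{\log n})$, so the discretization error is $o_{\mathbf P}(1)$. With probability tending to one, $X^\top w$ has a negative entry for every non-zero elementary $w$. ∎

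## Appendix D. Proof of Theorems 3 and 4

In this appendix, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We take $n$ sufficiently large.

### D.1. Properties of the data

Put $S_1=X^\top X/\operatorname{tr}\Phi_*$ and $S_2=X^\top\Psi_*X/n$.

**Lemma D.1.** *With probability at least $1-1/n$, the following statements hold.*

*(a) $\|X\|\le C\sqrt n$ and $T(\Psi_*,\Omega_*)\le np(1+\delta)$. All entries of $S_1-\Sigma_*$ and $S_2-\Sigma_*$ are at most $C\delta$ in absolute value.*

*(b) For all $A\in\overline{\mathcal M^n}$ and $B\in\overline{\mathcal M^p}$,*
$$T(A,B)\ge\operatorname{tr}(A\Phi_*)\operatorname{tr}(B\Sigma_*)-C\|A\|_F\|B\|_F\sqrt{n\log n}.$$

*(c) For any four columns of $X$, every point in the unit ball of $\mathbb R^4$ lies within $n^{-1/8}$ of a row of the submatrix formed by these columns. The same holds for $X^\top$.*

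*Proof.* We use [11, Lemma 1]: if $\xi$ is standard Gaussian and $M\succeq0$ is non-zero, each of the events
$$\xi^\top M\xi-\operatorname{tr}M\le-2\|M\|_F\sqrt x,\qquad \xi^\top M\xi-\operatorname{tr}M\ge2\|M\|_F\sqrt x+2\|M\|x \tag{8}$$
has probability at most $e^{-x}$. We also use the standard bound $\|G\|\le C\sqrt n$ for an $n\times p$ standard Gaussian matrix with $p\le2n$, which fails with probability at most $e^{-n}$.

(a) Write $X=\Phi_*^{1/2}G\Sigma_*^{1/2}$. Then $\|X\|\le\kappa\|G\|$, and $T(\Psi_*,\Omega_*)$ is $\chi^2_{np}$, to which (8) applies. For fixed $v$, each of $v^\top S_1v$ and $v^\top S_2v$ equals $v^\top\Sigma_*v$ times a weighted average of independent $\chi_1^2$ variables, with weights at most $\kappa^2/n$. Apply (8) with $x=5\log n$ to $v=e_j\pm e_k$, and polarize.

(b) For $m\in\{n,p\}$, let $\mathcal S_m$ consist of the $m\times m$ matrices of Frobenius norm at most $2$ that are sums of $m$ terms $zz^\top$ with $z$ elementary. We claim that every $A\in\overline{\mathcal M^m}$ with $\|A\|_F=1$ lies in the convex hull of $\mathcal S_m$.

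Write $A=\sum_ez_ez_e^\top$ with non-zero elementary $z_e$. The set
$$\Big\{(t_e)\ge0:\ \sum_et_eD(z_ez_e^\top)=D(A)\Big\}$$
is a bounded polytope defined by $m$ equations, and it contains $\mathbf 1$. Each vertex has at most $m$ non-zero coordinates. The matrix $A'=\sum_et_ez_ez_e^\top$ of a vertex satisfies $0\preceq A'\preceq2D(A)$, so $\|A'\|_F\le2$. This proves the claim.

By bilinearity, it remains to show that $T-\mathbf ET\ge-C\sqrt{n\log n}$ on $\mathcal S_n\times\mathcal S_p$. A member of $\mathcal S_m$ is described by $m$ pairs of indices and $2m$ numbers in $[0,\sqrt2]$. Hence $\mathcal S_m$ contains a $1/n$-net in Frobenius norm of size at most $e^{Cn\log n}$.

For fixed $A,B$ in these nets, $T(A,B)$ is a quadratic form as in (8), with mean $\operatorname{tr}(A\Phi_*)\operatorname{tr}(B\Sigma_*)$ and $\|M\|_F\le4\kappa^2$. The lower tail bound with $x=Cn\log n$ gives the assertion on the nets, with failure probability at most $e^{-n}$. Under (a), all symmetric $A,B$ satisfy $|(T-\mathbf ET)(A,B)|\le Cn\|A\|_F\|B\|_F$. The discretization error is therefore at most $C$.

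(c) The covariance matrix of the entries of $X$ is at least $\kappa^{-2}I$. We may thus write $X=X'+G/\kappa$, with $G$ standard Gaussian and independent of $X'$. With probability at least $1-2e^{-n}$, we have $\|X'\|\le C\sqrt n$. Condition on such an $X'$.

In any four columns of $X'$, at least half of the rows have norm at most $C$. Independently, each corresponding row of $X$ falls in a given ball of radius $n^{-1/8}/2$, centred in the unit ball, with probability at least $cn^{-1/2}$. So the ball is missed with probability at most $e^{-c\sqrt n}$. Take a union bound over at most $p^4$ choices of columns and a cover of the unit ball by $C\sqrt n$ such balls. The argument for $X^\top$ is the same. ∎

From now on we work on the event of Lemma D.1. Let $w$ be an elementary unit vector. Part (c), applied to $\pm w$, shows that $X^\top w$ has an entry above $1/2$ and an entry below $-1/2$. The same holds with $X$ in place of $X^\top$. So neither matrix has a dominated row. By Appendix B, $\alpha(X)<1$ outside a null set, and Theorem 2 gives minimizers and compact sublevel sets.

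### D.2. Reduction to good pairs

Call a feasible pair $(\Psi,\Omega)$ *good* if each factor minimizes $f$ given the other, and
$$f(\Psi,\Omega)\le f(\Psi_*,\Omega_*)+Cnp\,\delta. \tag{9}$$
Global minimizers are good. We show that the limit points of (4) are good as well.

Compactness of the sublevel sets and strict convexity in each factor make the iterates well defined. Their objective values decrease to a limit $f_\infty$, so the normalized pairs stay in a compact set. For all feasible $\Psi$ and $\Omega$, we have $f(\Psi,\Omega^k)\ge f_\infty$ and $f(\Psi^k,\Omega)\ge f_\infty$. These inequalities survive normalization and passage to the limit. Every limit point is therefore optimal in each factor.

It remains to verify (9) after the first cycle. As in [15, Lemma 9], the inequality $\mathbf 1^\top\Omega\mathbf 1\ge0$ gives $\sum_{j,k}|\omega_{jk}|\le2\operatorname{tr}\Omega$ on $\mathcal M^p$. The matrix $\Omega_\circ=(\operatorname{tr}\Phi_*/n)\,\Omega^1$ minimizes $-\log\det\Omega+\operatorname{tr}(\Omega S_1)$ on this cone. Hence
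$$p=\operatorname{tr}(\Omega_\circ S_1)\ge(1/\kappa-C\delta)\operatorname{tr}\Omega_\circ,$$
so $\operatorname{tr}\Omega_\circ\le Cp$. Using the optimality of $\Psi^1$ and then that of $\Omega_\circ$, we get
$$f(\Psi^1,\Omega^1)-f(\Psi_*,\Omega_*)\le f(\Psi_*,\Omega_\circ)-f(\Psi_*,\Omega_*)\le n\operatorname{tr}\big((\Omega_\circ-\Omega_*)(S_2-S_1)\big)\le Cnp\,\delta .$$

Both theorems will follow once we show that every good pair can be rescaled to satisfy (3).

### D.3. Error bounds for a good pair

Fix a good pair $(\Psi,\Omega)$. Optimality over scalar multiples gives $T(\Psi,\Omega)=np$. Put $\ell_*=n^{-1}\log\det\Psi_*+p^{-1}\log\det\Omega_*$. By (6), (9) and Lemma D.1(a),
$$\int_0^1\ell\ \ge\ \ell_*-C\delta\ \ge\ -C. \tag{10}$$

**Step 1: products of eigenvalues.** We show that, for a suitable constant $C_1$,
$$\lambda_i\mu_j\le\frac{Cnp}{ij}\qquad\text{if } ij\ge C_1n\log n, \tag{11}$$
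$$\lambda_{n-2r+1}\,\mu_r\le n^7\quad\text{and}\quad\lambda_r\,\mu_{p-2r+1}\le n^7\qquad\text{if } 1\le r\le\log^2n. \tag{12}$$

For (11), let $A=R_{\lambda_i}(\Psi)$ and $B=R_{\mu_j}(\Omega)$, and put $q=\operatorname{tr}A\operatorname{tr}B\ge ij/4$. Since $0\preceq A,B\preceq I$, we have $\|A\|_F\|B\|_F\le\sqrt q$. Lemmas A.1(b) and D.1(b) give
$$\frac{np}{\lambda_i\mu_j}\ge T(A,B)\ge\frac q{\kappa^2}-C\sqrt{qn\log n}\ge\frac q{2\kappa^2},$$
provided $C_1$ is large enough.

The two inequalities in (12) have the same proof, so we treat the first. We construct $2r$ disjointly supported vectors $y\in\mathbb R^n$ such that
$$\|y\|\ge\frac1{2r},\qquad y^\top\Psi y\le\frac{np^5}{\mu_r}. \tag{13}$$
The compression of $\Psi$ to their span then has trace at most $(2r)^3np^5/\mu_r\le n^7/\mu_r$, and the Courant–Fischer theorem gives (12). Write $\Omega=\sum_ez_ez_e^\top$ as in Lemma A.1(a).

If $r=1$, some $z_e$ has $\|z_e\|^2\ge\mu_1/p^2$. The vector $y=Xz_e/\|z_e\|$ then satisfies $y^\top\Psi y\le np^3/\mu_1$. By Lemmas A.1(c) and D.1(c), the vectors $y_+$ and $y_-$ satisfy (13).

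Let $r\ge2$. By the Cauchy–Binet formula, the Gram determinants of the pairs $\{z_e,z_{e'}\}$ sum to $\sum_{j<k}\mu_j\mu_k$. One of them is therefore at least $\mu_1\mu_2/p^4$. For this pair, $z_ez_e^\top+z_{e'}z_{e'}^\top\preceq\Omega$ has largest eigenvalue at most $\mu_1$, and hence second eigenvalue at least $\mu_2/p^4$. Thus $\Omega\succeq(\mu_r/p^4)WW^\top$, where $W\in\mathbb R^{p\times2}$ has orthonormal columns and at most four non-zero rows.

The matrix $Y=XW$ satisfies $\operatorname{tr}(Y^\top\Psi Y)\le np^5/\mu_r$. By Lemma D.1(c), every point of the unit circle lies within $n^{-1/8}$ of a row of $Y$. Divide the plane into $2r$ equal open sectors, and let $g_l$ be the distance to the complement of the $l$th sector. This function is $1$-Lipschitz and positively homogeneous. At the unit vector bisecting the sector, it equals $\sin(\pi/2r)\ge1/r$. The vectors $g_l(Y)$ thus have disjoint supports and norms at least $1/r-n^{-1/8}\ge1/(2r)$. By Lemma A.1(c), they satisfy (13).

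**Step 2: fixing the scale.** Let $r_0=\lceil4C_1\log n\rceil$. Let $\mathcal E$ be the set of $s\in(0,1)$ for which one of the two indices in (6) is below $r_0$. Its measure is at most $2r_0/n$.

Off $\mathcal E$, the product of the indices is at least $r_0n/2$, so (11) gives $\ell(s)\le\log\big(C/(s(1-s))\big)$. Since $n\le p<2n$, every matched pair satisfies $i\ge n-2j+1$ and $j\ge p-2i+1$. Hence (12) gives
$$\ell(s)\le7\log n\quad\text{for almost every } s\in\mathcal E. \tag{14}$$
The positive part of $\ell$ therefore has integral at most $C$. By (10), so does its negative part. In particular, $\ell(s)\ge-C$ for some $s\in(1/2,3/4)$.

Rescale the pair so that $\lambda_{\lceil n/2\rceil}=1$. Then $\mu_{\lceil p/4\rceil}\ge c$. Inserting these two eigenvalues in (11), we obtain
$$\lambda_i\le Cn/i,\qquad \mu_j\le Cn/j\qquad\text{for } i,j\ge r_0. \tag{15}$$

**Step 3: the bulk of the spectrum.** Let $L=\eta/\delta$, where $\eta\in(0,1]$ will be fixed below. Until then, constants do not depend on $\eta$, and $n$ is so large that $L\ge1$. Define the $M$-matrices
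$$\Psi'=LR_L(\Psi)+I/n,\qquad\Omega'=LR_L(\Omega)+I/n .$$
Each eigenvalue $\lambda$ is replaced by $\lambda'=\lambda/(1+\lambda/L)+1/n$. Note that $1/n\le\lambda'\le2L$ and $\lambda'\ge\min\{\lambda,L\}/2$. Put
$$a=\operatorname{tr}(\Psi'\Phi_*)/n,\qquad b=\operatorname{tr}(\Omega'\Sigma_*)/p .$$
By Step 2, $a,b\ge c$. Moreover,
$$T(\Psi',\Omega')\le np+\|X\|^2(\operatorname{tr}\Psi'+\operatorname{tr}\Omega')/n\le np+CnL\le np(1+C\delta).$$
Lemma D.1(b) therefore yields
$$ab\le1+C\delta+C\delta\,\frac{\|\Psi'\|_F\|\Omega'\|_F}{\sqrt{np}}. \tag{16}$$
As $\|\Psi'\|_F^2\le2\kappa Lna$ and $\|\Omega'\|_F^2\le2\kappa Lpb$, the last term is at most $C\sqrt{ab}$. It follows that $c\le a,b\le C$.

Let $\ell'$ be the function in (6) for $(\Psi',\Omega')$. By (14), $\ell-\ell'\le9\log n$ almost everywhere on $\mathcal E$. Elsewhere we use
$$\log\frac{\lambda}{\lambda'}\le\log\Big(1+\frac\lambda L\Big)\le\frac{2\lambda'}L+\log_+\frac\lambda L .$$
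By (15),
$$\frac1n\sum_{i\ge r_0}\log_+\frac{\lambda_i}L\le\int_0^\infty\log_+\frac C{sL}\,ds=\frac CL,$$
and the same bound holds for $\Omega$. Since $\operatorname{tr}\Psi'\le Cn$ and $\operatorname{tr}\Omega'\le Cp$, we get
$$\int_0^1(\ell-\ell')\le\frac{C\log^2n}n+\frac CL\le\frac{C\delta}\eta. \tag{17}$$

Let $\theta_i$ and $\zeta_j$ be the eigenvalues of $\Psi'\Phi_*/a$ and $\Omega'\Sigma_*/b$, in decreasing order. Both families have mean one and lie in $[c/n,CL]$. By (10) and (17),
$$H:=\frac1n\sum_ih(\theta_i)+\frac1p\sum_jh(\zeta_j)=\log(ab)+\ell_*-\int_0^1\ell'\le\log(ab)+\frac{C\delta}\eta. \tag{18}$$
Since $h(x)\ge x/4$ for $x\ge4$, we have $x^2\le16+CL\,h(x)$ on the range of these eigenvalues. Hence
$$\|\Psi'\|_F^2/n+\|\Omega'\|_F^2/p\le C+CLH .$$
Substitution in (16) gives $ab\le1+C\delta+C\eta H$, and then (18) gives $H\le C\delta/\eta+C\eta H$. Fix $\eta$ so small that the last term is at most $H/2$. Using (18) once more for a lower bound on $ab$, we conclude that
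$$H\le C\delta,\qquad|\log(ab)|\le C\delta,\qquad\|\Psi'\|_F^2+\|\Omega'\|_F^2\le Cn. \tag{19}$$

**Step 4: the extreme eigenvalues.** For $t>0$, put
$$P=R_{1/t}(\Psi),\quad Q=R_t(\Omega),\qquad K(t)=\sum_i\frac1{1+t\lambda_i},\quad N(t)=\sum_j\frac{\mu_j}{\mu_j+t}.$$
By Lemma A.1(b), $P$ and $Q$ are feasible directions for the two factors. The directional derivatives of $f$ are non-negative, that is,
$$T(P,\Omega)\ge p\operatorname{tr}(\Psi^{-1}P)=ptK(t),\qquad tT(\Psi,Q)\ge tn\operatorname{tr}(\Omega^{-1}Q)=n(p-N(t)).$$
Since $\Omega=tQ+\Omega Q$, the second inequality gives $T(\Psi,\Omega Q)\le nN(t)$. Insert the same decomposition in the first inequality, and use $P\preceq t\Psi$. The result is
$$pK(t)\le nN(t)+T(P,Q). \tag{20}$$
As $T(P,Q)\le\|X\|^2N(t)$, it follows that $K(t)\le CN(t)$. These statements also hold with the roles of the factors, and of $n$ and $p$, exchanged.

We claim that $\mu_r\le n^{20}\mu_{r+1}$ for all $r<r_0$. Suppose that this fails for some $r$, and take $t=\mu_rn^{-10}$. Then $N(t)\le r+pn^{-10}$, while (12) gives $K(t)\ge2r(1-n^{-3})$. Also $Q\preceq\Omega/\mu_r+n^{-10}I$. Using $P\preceq t\Psi$ for the first term and $P\preceq I$ for the second, we find
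$$T(P,Q)\le n^{-10}\big(np+\|X\|_F^2\big)\le Cn^{-8}.$$
Now (20) implies $(2p-n)r<1$, which is impossible. In the same way, $\lambda_r>n^{20}\lambda_{r+1}$ would imply $(2n-p)r<1$. This is impossible because $p\le2n-1$.

Together with (15), these ratio bounds give $\lambda_1,\mu_1\le e^{C\log^2n}$. Taking $t$ to be a large constant multiple of $p\mu_1$ makes $K(t)\le CN(t)<1/2$, so $\lambda_n\ge1/t$. The same argument applies to $\mu_p$. Thus
$$|\log\lambda_i|,\ |\log\mu_j|\le C\log^2n\qquad\text{for all } i,j. \tag{21}$$

Finally, (15) gives $N(n)\le C\log n$, and hence $K(n)\le C\log n$. Combining this with (19), we obtain
$$\sum_i\min\Big\{1,\frac1{n\lambda_i}\Big\}+\sum_i\min\Big\{1,\frac{\lambda_i}L\Big\}^2\le2K(n)+\frac{4\|\Psi'\|_F^2}{L^2}\le C\log n. \tag{22}$$
The same bound holds for the $\mu_j$.

**Step 5: conclusion.** For $1/n\le\lambda\le L$, we have $|\log(\lambda/\lambda')|\le\lambda/L+1/(n\lambda)$. By (22), at most $C\log n$ eigenvalues lie outside this interval. Hence (21) and (22) give
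$$d(\Psi,\Psi')=\frac1n\sum_i\log^2(\lambda_i/\lambda_i')\le\frac{C\log^5n}{n}\le C\delta .$$

We use a consequence of Lidskii's multiplicative majorization theorem [5, Section III.4]. For positive definite $n\times n$ matrices $A$ and $B$, with eigenvalues in decreasing order,
$$\frac1n\sum_i\big(\log\lambda_i(A)-\log\lambda_i(B)\big)^2\le d(A,B).$$
Apply it to $\Phi_*^{1/2}\Psi\Phi_*^{1/2}/a$ and $\Phi_*^{1/2}\Psi'\Phi_*^{1/2}/a$. It shows that
$$\bar d(\Psi/a,\Psi_*)\le\frac2n\sum_i\min\{1,\log^2\theta_i\}+C\delta,\qquad d(\Psi/a,\Psi_*)\le\frac2n\sum_i\log^2\theta_i+C\delta .$$
Now $\min\{1,\log^2x\}\le Ch(x)$ for all $x>0$, and $\log^2x\le Ch(x)\log n$ for $x\ge c/n$. By (19), the two losses are at most $C\delta$ and $C\delta\log n$, respectively.

The same bounds hold for $\Omega/b$. Since $|\log(ab)|\le C\delta$, they also hold for $a\Omega$. The pair $(\Psi/a,a\Omega)$ therefore satisfies (3). ∎

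## Appendix E. Proof of Proposition 2

Let $M$ be a large absolute constant, $k=\lceil M/\delta\rceil$ and $m=\lfloor p/(2k)\rfloor$. For large $n$, we have $m\ge\sqrt n$ and $m\ge\delta p/(8M)$. Choose $2k$ disjoint groups of $m$ variables. Join each of the first $k$ groups to each of the last $k$ by a perfect matching. This yields $(m!)^{k^2}\ge(m/e)^{k^2m}$ graphs, each with $k^2m$ edges and maximum degree $k$.

At most $2^{k^2m}m^{k^2m/2}$ of these graphs share half or more of their edges with a given one. Greedy selection thus gives a family $\mathcal G$ in which any two graphs share fewer than half of their edges, and
$$\log|\mathcal G|\ge k^2m\log\frac{\sqrt m}{2e}\ge\frac{k^2m\log n}5\ge\frac{M^2nm}5 .$$

To a graph with adjacency matrix $A$, assign $\Omega=I-(\beta/k)A$, where $\beta=(1-1/\kappa)/2$. This matrix lies in $\mathcal M^p$ and has its eigenvalues in $[1/\kappa,\kappa]\cap[1/2,3/2]$. The Kullback–Leibler divergence of the law of $X$ under $\Omega$ from its law under $I$ is at most $Cn\|\Omega-I\|_F^2\le Cnm$, with $C$ absolute. For $M$ large, Fano's inequality shows that every rule for identifying the graph errs with probability at least $1/2$ for some member of $\mathcal G$.

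It remains to show that an accurate estimate identifies the graph. Suppose that $\bar d(\gamma_l\widetilde\Omega,\Omega_l)\le\varepsilon$ for two distinct members $\Omega_1,\Omega_2$, labelled so that $\gamma_2\le\gamma_1$. Split the eigenvalues of $\gamma_l\Omega_l^{-1/2}\widetilde\Omega\,\Omega_l^{-1/2}$ according to whether they lie in $[1/e,e]$. This gives
$$\gamma_l\widetilde\Omega=\Omega_l+E_l+F_l,\qquad\|E_l\|_F^2\le C\varepsilon p,\qquad\operatorname{rank}F_l\le\varepsilon p .$$
The matrix $\Delta=\Omega_2-(\gamma_2/\gamma_1)\Omega_1$ is therefore within squared Frobenius distance $C\varepsilon p$ of a matrix of rank at most $2\varepsilon p$. As $\|\Delta\|\le3$, the Eckart–Young theorem gives $\|\Delta\|_F^2\le C\varepsilon p$.

On the other hand, the edges of the second graph that are absent from the first contribute at least $\beta^2m$ to $\|\Delta\|_F^2$. Hence $\varepsilon\ge c'\delta$ for some $c'=c'(\kappa)>0$. An estimate with loss below $c'\delta/2$ thus determines the graph, which proves the proposition with $c=c'/2$. ∎
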